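\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Bounding Balls of Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex clustering groups samples by minimizing a squared loss plus a sum of pairwise distances. Nguyen and Mamitsuka proved that, with hyperparameter $\lambda$, a cluster of $n_l$ samples lies in the ball of radius $\lambda(n_l-1)$ around its mean, and that any two of these balls are more than $2\lambda$ apart. We give a short, self-contained proof of this theorem with the same constants. All of its parts come from one test, which decides whether a prototype minimizes a function of a single point. In particular, the gaps need no separate estimate. They exist because a strictly convex function cannot have two minimizers.
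\end{abstract}

\noindent\textbf{Keywords:} Convex clustering, sum-of-norms clustering, bounding balls, Fermat--Weber problem.

\section{Introduction}

Most clustering objectives are nonconvex and hard to optimize. Convex clustering \citep{Pelckmans05,Hocking11,Lindsten11}, also called sum-of-norms clustering, avoids this difficulty by reading the clusters off the solution of a convex problem. The clusters are then defined only implicitly, and one would like to know what shapes they can take.

We study the unweighted formulation. For samples $x_1,\dots,x_n\in\mathbb{R}^d$ and a hyperparameter $\lambda>0$, let $\bar u=(\bar u_1,\dots,\bar u_n)$ be the minimizer of
\begin{equation}\label{objective}
f(u)=\frac12\sum_{i=1}^n\|u_i-x_i\|^2+\lambda\sum_{j<i}\|u_i-u_j\|,\qquad u_i\in\mathbb{R}^d,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. The minimizer exists and is unique, as $f$ is continuous, coercive and strictly convex. The point $\bar u_i$ is the \emph{prototype} of $x_i$, and samples sharing a prototype form a cluster. The main theorem of \citet[Theorem~3]{Nguyen21} places these clusters in \emph{disjoint bounding balls} with explicit centers, radii and gaps.

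Earlier arguments start from an optimality condition for all $n$ prototypes together. \citet{Nguyen21} compute the directional derivatives of $f$ on $\mathbb{R}^{nd}$. They get the radii by moving one prototype and the centers by moving a whole cluster. The centers and radii also follow quickly from the subgradient equations of \citet[Lemma~1 and its proof]{Chiquet17}, which attach an antisymmetric multiplier to each pair of samples; see also \citet[Theorem~1(a)]{Jiang20}. Either way, the gaps remain to be proved. For these, \citet{Nguyen21} expand the difference of two centers into unit vectors, split the sum by cluster, and control the contribution of every third cluster with an inner product inequality. \citet[Proposition~1.8]{Dunlap24} prove an analogue for measures, in a framework built on Karush--Kuhn--Tucker conditions. For finite data, it says that the slightly larger balls, of radius $\lambda$ times the cluster size, cover the clusters and are disjoint.

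In this paper, we prove the theorem by moving \emph{a single point} of $\mathbb{R}^d$. The only tool is the classical test for an anchor point to solve a Fermat--Weber problem \citep{Kuhn73,Beck15}, with a quadratic term added, and we prove it in full. The radii and centers come from the two moves of \citet{Nguyen21}, treated as one. The step that is new, to our knowledge, is to get the gaps from \emph{the converse direction of the same test}: each of the larger balls is exactly the set of points that one strictly convex problem sends to the corresponding prototype. This removes the estimate on third clusters. No multipliers or derivatives on $\mathbb{R}^{nd}$ are needed either. A related one-point problem, without the quadratic term, was used by \citet{Hallac15} for prediction at new nodes of a network.

Section 2 contains the whole proof. Section 3 draws some consequences, including the convexity of the clusters. Section 4 concludes.

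\section{Cluster Bounding Balls}

\textbf{Notation.} Let $m_1,\dots,m_k$ be the distinct prototypes. Cluster $l$ has index set $V_l=\{i:\bar u_i=m_l\}$ and size $n_l=|V_l|$. Define
\[
E_l=\sum_{j\notin V_l}\frac{m_l-\bar u_j}{\|m_l-\bar u_j\|},\qquad c_l=m_l+\lambda E_l,\qquad r_l=\lambda(n_l-1).
\]
We write $B(c,r)$ for the closed ball with center $c$ and radius $r$.

\subsection{Optimality Condition for One Point}

For $S\subseteq\{1,\dots,n\}$ and $z\in\mathbb{R}^d$, consider the strictly convex function
\[
h_{S,z}(y)=\frac12\|y-z\|^2+\lambda\sum_{j\notin S}\|y-\bar u_j\|,\qquad y\in\mathbb{R}^d.
\]
It is the cost of giving the prototype $y$ to a sample at $z$, in the presence of the fixed prototypes outside $S$.

\begin{lemma}\label{test}
\textbf{(One-point test.)} Let $S\subseteq V_l$, possibly empty, and let $z\in\mathbb{R}^d$. Then
\[
m_l\text{ minimizes }h_{S,z}\quad\Longleftrightarrow\quad\|z-c_l\|\le\lambda(n_l-|S|).
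\]
\end{lemma}

\begin{proof}
The terms of $h_{S,z}$ with $j\in V_l\setminus S$ add up to $\lambda(n_l-|S|)\|y-m_l\|$. The other terms are differentiable at $m_l$, with total gradient $m_l-z+\lambda E_l=c_l-z$. So the one-sided derivative of $h_{S,z}$ at $m_l$ along a unit vector $v$ is
\[
\lambda(n_l-|S|)+\langle c_l-z,v\rangle.
\]
By convexity, $m_l$ is a minimizer if and only if all these derivatives are nonnegative. The smallest of them is $\lambda(n_l-|S|)-\|z-c_l\|$.
\end{proof}

\subsection{Bounding Balls}

\begin{theorem}[\citealp{Nguyen21}]\label{main}
\textbf{(Cluster bounding balls.)} The balls $C_l=B(c_l,r_l)$, $l=1,\dots,k$, have the following properties.
\begin{enumerate}
\item They cover the clusters: $x_i\in C_l$ for all $i\in V_l$.
\item They are centered at the cluster means: $c_l=\frac1{n_l}\sum_{i\in V_l}x_i$.
\item They are more than $2\lambda$ apart: $\|c_l-c_o\|>r_l+r_o+2\lambda$ for $l\ne o$.
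\end{enumerate}
\end{theorem}

The three parts correspond to three choices of $S$ in Lemma~\ref{test}: one sample, the whole cluster, and the empty set.

\begin{proof}
\textbf{Parts 1 and 2.} Let $S\subseteq V_l$ be nonempty and let $z=\frac1{|S|}\sum_{i\in S}x_i$. In $\bar u$, replace the prototypes indexed by $S$ with a common point $y$. Pairs inside $S$ cost nothing, so up to terms independent of $y$ the objective (\ref{objective}) becomes
\[
\frac12\sum_{i\in S}\|y-x_i\|^2+\lambda|S|\sum_{j\notin S}\|y-\bar u_j\|=|S|\,h_{S,z}(y)+\text{const}.
\]
The choice $y=m_l$ gives back $\bar u$, so it is a minimizer. By Lemma~\ref{test}, $\|z-c_l\|\le\lambda(n_l-|S|)$. This is Part 1 when $S=\{i\}$ and Part 2 when $S=V_l$.

\textbf{Part 3.} Suppose that a point $z$ lies in both $B(c_l,\lambda n_l)$ and $B(c_o,\lambda n_o)$. By Lemma~\ref{test} with $S=\emptyset$, the distinct points $m_l$ and $m_o$ both minimize the strictly convex function $h_{\emptyset,z}$, which is impossible. So these two closed balls are disjoint, that is,
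\[
\|c_l-c_o\|>\lambda n_l+\lambda n_o=r_l+r_o+2\lambda.\qedhere
\]
\end{proof}

The proof also explains the constant $2\lambda$. A member of cluster $l$ is held at $m_l$ by the other $n_l-1$ members, whereas an additional point $z$ is held there by all $n_l$ of them. Each bounding ball is therefore surrounded by a margin of width $\lambda$, and the margins of two clusters cannot meet.

\section{Further Characteristics}

Theorem~\ref{main} does not depend on this section. We recover two other results of \citet{Nguyen21} and then extend the theorem to other norms.

\subsection{Convex Clusters}

\citet[Theorem~1]{Nguyen21} show by a swapping argument that the convex hulls of the clusters have disjoint interiors. The bounding balls give more.

\begin{corollary}
\textbf{(Cluster convexity.)} The convex hulls of two different clusters are more than $2\lambda$ apart.
\end{corollary}

\begin{proof}
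The ball $C_l$ is convex, so by Part 1 it contains the convex hull of $\{x_i:i\in V_l\}$. Now apply Part 3.
\end{proof}

\subsection{Size of the Gaps}

The original proof of Part 3 passes through an inequality that is sharper than the stated theorem. We obtain it by using strong convexity in place of strict convexity. This is the standard argument that proximal maps are nonexpansive \citep{Moreau65}; a related monotonicity between cluster means and prototypes appears in \citet{Dunlap24}.

\begin{corollary}
\textbf{(Gap size.)} For $l\ne o$, we have $\|c_l-c_o\|\ge\lambda(n_l+n_o)+\|m_l-m_o\|$.
\end{corollary}

\begin{proof}
Let $z\in B(c_l,\lambda n_l)$ and $w\in B(c_o,\lambda n_o)$ be the closest points of these two disjoint balls, so that $\|z-w\|=\|c_l-c_o\|-\lambda(n_l+n_o)$. By Lemma~\ref{test}, $m_l$ minimizes $h_{\emptyset,z}$. It also minimizes $h_{\emptyset,z}(y)-\frac12\|y-m_l\|^2$, which is convex and has the same one-sided derivatives at $m_l$. Arguing in the same way for $w$ and $m_o$, we get
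\begin{align*}
h_{\emptyset,z}(m_o)-h_{\emptyset,z}(m_l)&\ge\tfrac12\|m_l-m_o\|^2,\\
h_{\emptyset,w}(m_l)-h_{\emptyset,w}(m_o)&\ge\tfrac12\|m_l-m_o\|^2.
\end{align*}
When these are added, the penalty terms cancel, leaving $\langle z-w,m_l-m_o\rangle\ge\|m_l-m_o\|^2$. The Cauchy--Schwarz inequality gives $\|z-w\|\ge\|m_l-m_o\|$.
\end{proof}

\subsection{Other Fusion Norms}

Suppose that the penalty terms of $f$ and $h_{S,z}$ use a norm $N$ that is differentiable away from the origin, such as the $\ell_p$ norm with $1<p<\infty$. Set $E_l=\sum_{j\notin V_l}\nabla N(m_l-\bar u_j)$. The derivative in Lemma~\ref{test} becomes $\lambda(n_l-|S|)N(v)+\langle c_l-z,v\rangle$. It is nonnegative for all $v$ exactly when $N_*(z-c_l)\le\lambda(n_l-|S|)$, where $N_*$ is the dual norm. Theorem~\ref{main} then holds with the same proof, with balls and gaps measured in $N_*$.

\section{Conclusions}

We have derived the bounding ball theorem from one test for a function of a single point, applied to three subsets of a cluster.
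\begin{itemize}
\item One sample gives the radius $\lambda(n_l-1)$.
\item The whole cluster identifies the center with the mean.
\item The empty set gives the gap of more than $2\lambda$, by uniqueness of the minimizer.
\end{itemize}
The argument relies on equal fusion weights, since they let the same function $h_{\emptyset,z}$ serve every cluster. A question for future work is which weighted penalties admit such a common function, and what regions then replace the balls.

\end{document}
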